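# State Certification With Local Incoherent Measurements: Each Party Costs a Square Root of the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum state certification one is given copies of an unknown state $\rho$ and must decide whether it equals a known state $\sigma$ or is $\varepsilon$-far from it. Chen, Li and O'Donnell showed that with incoherent measurements the cost is governed by the spectrum of $\sigma$. It is $\widetilde O(r^{3/2}/\varepsilon^2)$ for rank $r$, and much less for skewed spectra. Their tester works in the eigenbasis of $\sigma$. We ask what happens when each copy is shared among $k$ parties who have only local operations and classical communication, so that the eigenvectors can matter.

We show that $O_k(r^{1+k/2}/\varepsilon^2)$ copies always suffice, whatever the local dimensions. For every $k\ge2$ and *every* spectrum of rank $r$, some choice of eigenvectors makes this many copies necessary at small $\varepsilon$, even for adaptive separable measurements. For two parties the worst-case cost is $\Theta(r^2/\varepsilon^2)$ for all $\varepsilon$ below a constant, and it is attained by a state that is diagonal in a product basis.

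## 1 Introduction

A certification algorithm receives the description of a state $\sigma\in\mathbb C^{d\times d}$ and copies of a state $\rho$. It must distinguish $\rho=\sigma$ from $\|\rho-\sigma\|_1\ge\varepsilon$ with probability $2/3$. Its measurements are *incoherent* if they act on one copy at a time. By work of Chen, Li and O'Donnell [CLO22], extended to adaptive algorithms in [CHLL22], a state of rank $r$ has copy complexity

$$\widetilde\Theta\left(\sqrt r\,\|\sigma\|_{1/2}/\varepsilon^2\right) \tag{1}$$

once $\varepsilon$ is small. Here $\|\sigma\|_{1/2}=(\operatorname{Tr}\sqrt\sigma)^2\in[1,r]$ is $d$ times the fidelity of $\sigma$ with the maximally mixed state. Two features of (1) rely on the freedom to measure each copy globally.

**Only the Spectrum Matters.** The analysis of [CLO22] starts by diagonalizing $\sigma$. If the state is spread over the nodes of a network, this change of basis requires quantum communication.

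**The Ambient Dimension Is Free.** By measuring the projector onto the support of $\sigma$, the tester checks with $O(1/\varepsilon^2)$ copies that $\rho$ has at most $O(\varepsilon^2)$ mass outside it. Separated parties may be unable to do this, since the kernel of $\sigma$ need not contain any product vector.

This suggests the following question.

> *Given the spectrum of a state shared among $k$ parties, how hard can its eigenvectors make it to certify?*

### 1.1 Our Results

Let $N_{\mathsf{loc}}(\sigma,\varepsilon)$ be the copy complexity when the copies are measured one at a time by local operations and classical communication (LOCC). The local dimensions are arbitrary. Our algorithms are nonadaptive across copies, while our lower bounds hold for adaptively chosen separable measurements.

**Theorem 1.1** (Informal, see Theorems 5.1 and 6.1). *Fix $k\ge2$ and any spectrum $\lambda$ with $r$ nonzero entries. For all sufficiently small $\varepsilon$,*
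$$\sup_{\sigma}N_{\mathsf{loc}}(\sigma,\varepsilon)=\Theta_k\left(r^{1+k/2}/\varepsilon^2\right),$$
*where $\sigma$ ranges over $k$-party states with spectrum $\lambda$, and the implied constants depend only on $k$. The upper bound holds for all $\varepsilon\le1$, and still holds if $r$ is the rank after removing $\Theta(\varepsilon^2/k^2)$ mass.*

Putting $k=1$ in this formula gives the familiar $r^{3/2}/\varepsilon^2$ for flat spectra, and each further party costs a factor $\sqrt r$. The saving that (1) gives for skewed spectra disappears as soon as there are two parties. The first factor $\sqrt r$ needs neither entanglement in $\sigma$ nor high precision.

**Theorem 1.2** (Informal, see Theorems 5.1 and 6.1). *For two parties and all $\varepsilon$ below an absolute constant, the worst-case copy complexity at rank $r$ is $\Theta(r^2/\varepsilon^2)$. It is attained by a state that is diagonal in a product basis.*

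**Example 1.3.** The spectrum $(1-1/n^2,1/n^3,\dots,1/n^3)$ is used in [CLO22] to exhibit a curse of dimensionality: for small $\varepsilon$ it costs $\widetilde\Theta(\sqrt n/\varepsilon^2)$ copies. If the same eigenvalues are placed on the product vectors $|00\rangle$, $|a0\rangle$, $|0b\rangle$ with $1\le a,b\le n/2$, two parties need $\Theta(n^2/\varepsilon^2)$ copies. With suitable eigenvectors, $k$ parties need $\Theta_k(n^{1+k/2}/\varepsilon^2)$.

For $k\ge3$, Theorem 1.1 does need some restriction on $\varepsilon$. For all $k\ge 2$ and $\varepsilon\le c_k$, our bounds on the worst case $N$ over states of rank $r$ read

$$c_k\min\left\{\frac{r^{1+k/2}}{\varepsilon^2},\ \frac{r^2}{\varepsilon^2}+\frac1{\varepsilon^4}\right\}\ \le\ N\ \le\ C_k\min\left\{\frac{r^{1+k/2}}{\varepsilon^2},\ \frac{r^2}{\varepsilon^2}+\frac r{\varepsilon^4}\right\}.$$

These match unless $k\ge3$ and $r^{-(k+2)/4}\ll\varepsilon\ll r^{-1/2}$. In that window we leave a gap of at most a factor $r$. We also do not give a formula for each individual choice of eigenvectors. Our constant $C_k$ is $2^{O(k^3)}$, and we make no claim about running time.

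### 1.2 Related Work

**Certifying Mixed States.** The closest works are [CLO22, CHLL22]. Instance-optimal bounds for coherent measurements appear in [OW25], and rank-dependent bounds in fidelity appear in [SST26]. All of these allow global measurements on a copy. Restricted measurements are studied in [LA24, ADLY26], with bounds in terms of the ambient dimension.

**Local Verification.** For pure targets, locality costs nothing beyond a factor depending on $k$. Li and Zhu [LZ25] certify any $k$-party pure state with $O(2^k/\varepsilon^2)$ copies, and Gupta, He and O'Donnell [GHO25] achieve $O(k/\varepsilon^2)$ for qubits. To our knowledge, the dependence on the rank has not been studied. Our leakage test extends to subspaces a standard pattern from this literature, in which all parties but one measure and the last checks its conditional state [HPS24, LZ25].

**Limits of Local Measurements.** Our first hard instance is a high-dimensional relative of Tsang's observation that local measurements are inefficient for interferometry with weak thermal light [Tsa11]. The second uses the fact that the complement of a generic subspace of modest dimension contains no product vector [WS08]. For two parties, the product vectors orthogonal to an $r$-dimensional subspace cut out its *reflexive closure*, which has dimension at most $r(r+1)/2$ [AKM10]. Lemma 6.4 is a robust multipartite counterpart of that bound.

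**Other Tools.** Our subroutines adapt the random-basis tester of [CLO22], the fourth-moment method of [LW13, Mon12], and classical shadows [HKP20]. Lemma 6.7 uses state merging [HOW07], with the telescoping decoupling argument of [CW23, CGB23]. Lemma 6.6 is a local form of the interference of channels [Oi03]. Lemma 4.1 follows the chain-rule method of [ACLST22], with a log-Sobolev step as in [ALPC19].

## 2 Overview of Techniques

### 2.1 Lower Bounds

**A Heavy Eigenvector That Cannot Be Filtered Out.** Let $\sigma$ put half of its mass on $|00\rangle$ and spread the rest over $|a0\rangle$ and $|0b\rangle$ for $1\le a,b\le m$. Perturb the entries $|0b\rangle\langle a0|$ by a random matrix of trace norm $\varepsilon$, and hence of Hilbert–Schmidt norm about $\eta=\varepsilon/\sqrt m$.

Partial transposition preserves separable measurements and sends $|0b\rangle\langle a0|$ to $|ab\rangle\langle00|$. So the parties are in effect looking for a coherence between one heavy eigenvector and a space of dimension $m^2$. This is the off-diagonal instance of [CLO22], and it costs $\sqrt{m^2}/\eta^2=m^2/\varepsilon^2$ copies.

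**Hiding a Large Space Behind a Small One.** With $k$ parties we would like the perturbation to reach into a space of dimension $m^k$, while keeping the rank $O_k(m)$. Positivity then forces $\rho$ to leak about $\varepsilon^2$ mass outside the support of $\sigma$. We conceal this leak by giving $\sigma$ a random subspace of dimension $O_k(m)$, which overlaps every product vector of the large space. No separable outcome that sees the leak is then impossible under $\sigma$. The cost of noticing it rises from order $\varepsilon^{-2}$ to order $\varepsilon^{-4}$.

### 2.2 Upper Bound

**Confining the Unknown State.** We first show that $r$ dimensions can hide only $O_k(r^k)$ others. There are $k$ local tests, each always passed by $\sigma$, whose acceptance operators have a product of the form $K+R$. Here $K$ is an average of products of rank-$r$ local projectors, and $\|R\|_2^2=O_k(r^{k-1})$. The term $R$ is small enough to handle with classical shadows.

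**Compressing the Support.** For $K$, we must test the coherence between a product of $r$-dimensional local spaces and the support of $\sigma$. The support may have huge local dimensions. We show that LOCC can coherently move a constant fraction of it into local registers of dimension $r$. The parties run this procedure in superposition with the local projections, and then measure in random product bases.

**Why $1+k/2$?** In both bounds, passing from trace norm to Hilbert–Schmidt norm at rank $r$ accounts for $r/\varepsilon^2$. The remaining $r^{k/2}$ is the usual square-root cost of testing in dimension $r^k$.

**Roadmap.** Section 3 collects tools. Section 4 proves a general bound for adaptive testers, which Section 5 applies to our instances. Section 6 gives the algorithm.

## 3 Technical Preliminaries

**Notation.** Let $\mathcal H=\mathcal H_1\otimes\dots\otimes\mathcal H_k$ be finite-dimensional. For $J\subseteq[k]$, let $\mathcal H_J=\bigotimes_{j\in J}\mathcal H_j$, and let $A_J$ be the partial trace of $A$ onto $\mathcal H_J$. We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator or Euclidean norm. An operator on $\mathcal H_J$ is tensored with the identity $\mathbb 1$ when necessary, but its Hilbert–Schmidt norm is taken on $\mathcal H_J$. The symbols $c_k,C_k$ denote positive constants depending only on $k$.

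### 3.1 Local Measurements

A *separable measurement* is a family of unnormalized product vectors $x$ with $\sum_x xx^\dagger=\mathbb 1$, followed by classical postprocessing. Outcome $x$ has probability $x^\dagger\rho x$. Sums over outcomes may be integrals throughout. Every LOCC measurement is separable. Testers may use shared randomness, and they keep only classical information between copies.

### 3.2 Gaussian Product Vectors

Let $g_j\in\mathcal H_j$ be independent standard complex Gaussian vectors. Since $\mathbb E\,g_jg_j^\dagger=\mathbb 1$, the operators $g_jg_j^\dagger$ form a POVM with respect to Gaussian measure. We call it the *Gaussian measurement*. Put

$$g_J=\bigotimes_{j\in J}g_j,\qquad w_J=\bigotimes_{j\in J}(g_jg_j^\dagger-\mathbb 1),\qquad\text{so that}\quad g_Jg_J^\dagger=\sum_{I\subseteq J}w_I. \tag{2}$$

**Fact 3.1.** *(a) The matrix entries of the $w_J$, over all $J\subseteq[k]$, are orthonormal in $L^2$. In particular, for $g=g_{[k]}$ we have $\mathbb E|g^\dagger Ag|^2=\sum_J\|A_J\|_2^2$, which is at most $2^k$ if $A$ is a state.*

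*(b) A complex-valued polynomial $f$ of degree at most $2k$ in real Gaussians satisfies $\mathbb E|f|^4\le81^k(\mathbb E|f|^2)^2$.*

Part (a) follows from Wick's formula and independence. Part (b) is Gaussian hypercontractivity.

**Lemma 3.2.** *There is an integer $D_k$ with the following property. Let $n=D_km$, and let $\Gamma$ be an $n\times m^k$ standard complex Gaussian matrix. With probability at least $0.999$, every unit product vector $x\in(\mathbb C^m)^{\otimes k}$ satisfies $\sqrt n/4\le\|\Gamma x\|\le2\sqrt n$.*

*Proof.* Take a $1/(8k)$-net of each unit sphere. There are at most $(17k)^{2mk}$ products $x'$ of net points. Each satisfies $\|\Gamma x'\|/\sqrt n\in[1/2,3/2]$ except with probability $2e^{-cn}$, so for large $D_k$ all of them do with probability $0.999$.

Let $M$ be the maximum of $\|\Gamma x\|$ over unit product vectors. Each such $x$ differs from some $x'$ by a sum of $k$ product vectors of norm at most $1/(8k)$, so $\|\Gamma(x-x')\|\le M/8$. This gives first $M\le2\sqrt n$ and then the lower bound. ∎

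### 3.3 Testing a Mean

**Lemma 3.3.** *Given $y_0,b,\eta$, and samples of a real random vector with mean $y$ and covariance $\Sigma$ satisfying $\|\Sigma\|_2\le b$, one can distinguish $y=y_0$ from $\|y-y_0\|\ge\eta$ with $O(1+b/\eta^2)$ samples.*

*Proof.* Let $\bar Y,\bar Y'$ be independent averages of $n$ samples, and let $u=y-y_0$. The statistic $\langle\bar Y-y_0,\bar Y'-y_0\rangle$ has mean $\|u\|^2$. Its variance is $2u^\top\Sigma u/n+\|\Sigma\|_2^2/n^2\le2b\|u\|^2/n+b^2/n^2$. Threshold at $\eta^2/2$ and apply Chebyshev's inequality. ∎

By repetition, the error probability of any subroutine can be made an arbitrarily small constant depending on $k$. We do this without further comment.

## 4 General Lower Bound Framework

Let $\pi$ be the standard real Gaussian measure conditioned on a bounded, open, symmetric convex set $\mathcal C$. For smooth positive $f$ it satisfies the log-Sobolev inequality [BL00]

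$$\operatorname{Ent}_\pi(f)\le\tfrac12\,\mathbb E_\pi\left[\|\nabla f\|^2/f\right].$$

Herbst's argument then gives $\mathbb E_\pi e^{\langle u,\theta\rangle}\le e^{\|u\|^2/2}$. If $f$ is a probability density with respect to $\pi$, the variational formula for entropy gives $\langle u,\mathbb E_\pi[\theta f]\rangle\le\operatorname{Ent}_\pi(f)+\|u\|^2/2$. Taking $u=\mathbb E_\pi[\theta f]$, we obtain

$$\|\mathbb E_\pi[\theta f]\|^2\le\mathbb E_\pi\left[\|\nabla f\|^2/f\right]. \tag{3}$$

**Lemma 4.1.** *Suppose that every allowed measurement has outcome distributions of the form $p_\theta(x)=p_0(x)+\langle\theta,v_x\rangle$, where $|\langle\theta,v_x\rangle|\le p_0(x)/2$ for $\theta\in\mathcal C$. Suppose also that, for all $\theta$,*
$$\sum_x\frac{\langle\theta,v_x\rangle^2}{p_0(x)}\le a\|\theta\|^2,\qquad\sum_x\frac{\|v_x\|^2}{p_0(x)}\le b.$$
*Let $\mathbf P_\theta$ be the law of the transcript of $N$ adaptively chosen measurements. Then*
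$$d_{\mathrm{TV}}(\mathbb E_{\theta\sim\pi}\mathbf P_\theta,\mathbf P_0)\le N\sqrt{ab}.$$

*Proof.* Fix the tester's random seed. Outcomes with $p_0(x)=0$ never occur and may be discarded. Draw $\theta\sim\pi$ and then a transcript from $\mathbf P_\theta$. Let $\hat\theta_t=\mathbb E[\theta\mid x_{\le t}]$.

Apply (3) to the posterior density of $\theta$ and average over transcripts. This gives
$$\mathbb E\|\hat\theta_t\|^2\le\mathbb E\|\nabla_\theta\log\mathbf P_\theta(x_{\le t})\|^2 .$$
The gradient is $\sum_{j\le t}v_{x_j}/p_\theta(x_j)$. Given $\theta$, its terms are martingale differences, because $\sum_xv_x=0$. Each has second moment at most $2b$, because $p_\theta\ge p_0/2$. Hence $\mathbb E\|\hat\theta_t\|^2\le2bt$.

By linearity, the law of $x_{t+1}$ given $x_{\le t}$ is $p_{\hat\theta_t}$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ yield
$$\mathrm{KL}(\mathbb E_\theta\mathbf P_\theta\,\|\,\mathbf P_0)\le\sum_{t<N}a\,\mathbb E\|\hat\theta_t\|^2\le abN^2 .$$
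The lemma follows from Pinsker's inequality. ∎

## 5 Lower Bounds for Local Certification

**Theorem 5.1.** *Let $\lambda_1\ge\dots\ge\lambda_r>0$ sum to one, and put $\gamma=r\lambda_r^2/\lambda_1\le1$. The following bounds hold for adaptive separable measurements.*

*(a) There is a two-party state with spectrum $\lambda$, diagonal in a product basis, whose certification requires $\Omega(\lambda_1r^2/\varepsilon^2)$ copies for all $\varepsilon\le c\,r\lambda_r$.*

*(b) For each $k\ge2$ there is a $k$-party state with spectrum $\lambda$ whose certification requires*
$$\Omega_k\left(\min\left\{r^{1+k/2}/\varepsilon^2,\ \gamma^2/\varepsilon^4\right\}\right)$$
*copies for all $\varepsilon\le c_k\sqrt\gamma$.*

Part (b) gives the lower bound in Theorem 1.1 for $\varepsilon\le c_k\gamma r^{-(k+2)/4}$. Note that $\gamma=1$ for a flat spectrum. Part (a) gives the lower bound in Theorem 1.2: for $r\ge2$, take $\lambda_1=1/2$ and all other eigenvalues equal.

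### 5.1 The State and Its Perturbations

Both parts use one construction, with integer parameters $m\ge20$ and $1\le h\le m$. Let
$$\mathcal H_1=H\oplus A\oplus Z,\qquad\mathcal H_j=\mathbb Ce\oplus L_j\quad(j\ge2),$$
where $e$ is a unit vector, $\dim H=h$, and $\dim A=\dim L_j=m$. Write $\mathbf e=e^{\otimes(k-1)}$, $L=L_2\otimes\dots\otimes L_k$ and $\ell=\dim L=m^{k-1}$.

Let $G\subseteq H\otimes L$ be a subspace of dimension at most $r-h-m$. We require that for some $\kappa>0$ its projector satisfies
$$\|P_Gx\|^2\ge\kappa\|x\|^2\quad\text{for all product vectors }x\in H\otimes L_2\otimes\dots\otimes L_k. \tag{4}$$
Take $\dim Z=r-h-m-\dim G$, and define
$$\sigma=(\sigma_H\oplus\sigma_A\oplus\sigma_Z)\otimes\mathbf e\mathbf e^\dagger+\sigma_G .$$
Here $\sigma_H$ has eigenvalues $\lambda_1,\dots,\lambda_h$, and the remaining eigenvalues are assigned to $A$, $Z$ and $G$ in any way. Put $\nu=\operatorname{Tr}\sigma_H$.

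Our parameter is a complex matrix $\Theta:A\to H\otimes L$, identified with the vector of its real and imaginary parts. Let $Y=(\sigma_H^{1/2}\otimes\mathbb 1)\Theta$. Let $\|Y\|_\vee$ be the maximum of $\|Y^\dagger x\|$ over unit product vectors $x$. For a large constant $C=C_k$, set
$$\mathcal C=\left\{\Theta:\ \|Y\|<C\sqrt{\nu\ell},\ \ \|Y\|_\vee<C\sqrt{\lambda_1m}\right\},$$
and let $\pi$ be as in Section 4. Finally, put
$$s=\frac{C\varepsilon}{m\sqrt{\nu\ell}},\qquad X=sY,\qquad\beta=\frac{C^2\varepsilon}{\lambda_r}\sqrt{\frac{\lambda_1}{\nu m\ell\kappa}}.$$
These choices ensure that $\|X\|_\vee\le\beta\lambda_r\sqrt\kappa$ on $\mathcal C$. We regard $X$ as an operator on $\mathcal H$ that maps $A\otimes\mathbf e$ into $H\otimes L$ and vanishes on the orthogonal complement of $A\otimes\mathbf e$.

**Lemma 5.2.** *With $\pi$-probability at least $0.98$, we have $\|X\|_1\ge\varepsilon$.*

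*Proof.* First let $\Theta$ be an unconditioned Gaussian. For a real matrix $B$ and a real standard Gaussian matrix $W$ with $m$ columns, Chevet's inequality gives $\mathbb E\|BW\|\le\|B\|_2+\|B\|\sqrt m$. Hence
$$\mathbb E\|Y\|\le2\left(\sqrt{\nu\ell}+\sqrt{\lambda_1m}\right)\le4\sqrt{\nu\ell}.$$
Also $\|Y\|_\vee\le\sqrt{\lambda_1}\|\Theta\|_\vee$, and $\Theta^\dagger/\sqrt2$ is distributed as a submatrix of $\Gamma$ in Lemma 3.2. So $\mathcal C$ has Gaussian measure at least $0.99$ if $C$ is large.

The variable $\|Y\|_2^2$ has mean $2\nu\ell m$ and variance at most $4\nu^2\ell m$. It is therefore at least $\nu\ell m$, except with probability $4/(\ell m)\le0.01$. If this happens and $\Theta\in\mathcal C$, then $\|Y\|_1\ge\|Y\|_2^2/\|Y\|\ge m\sqrt{\nu\ell}/C$. ∎

### 5.2 What a Separable Measurement Sees

The matrix $\tilde\rho_\Theta=\sigma+X+X^\dagger$ has trace one but need not be positive. The next lemma shows that for $\beta\le1/2$ it still assigns a probability distribution to every separable measurement. Let $Q=X\sigma^{-1}X^\dagger$, with the inverse taken on the support.

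**Lemma 5.3.** *For $\Theta\in\mathcal C$ and every product vector $x$,*
$$|x^\dagger(X+X^\dagger)x|\le\beta\,x^\dagger\sigma x,\qquad 0\le x^\dagger Qx\le\beta^2\,x^\dagger\sigma x .$$

*Proof.* Let $x_A$ and $x_L$ be the components of $x$ in $A\otimes\mathbf e$ and $H\otimes L$. The vector $x_L$ is again a product vector, so (4) gives
$$x^\dagger\sigma x\ge\lambda_r\left(\|x_A\|^2+\kappa\|x_L\|^2\right).$$
Moreover $\|X^\dagger x\|\le\beta\lambda_r\sqrt\kappa\|x_L\|$. The first claim follows from $|x^\dagger Xx|\le\|X^\dagger x\|\|x_A\|$ and AM–GM. The second follows from $x^\dagger Qx\le\|X^\dagger x\|^2/\lambda_r$. ∎

**Lemma 5.4.** *Let $\beta\le1/2$. For $N$ adaptive separable measurements, the transcript laws under $\sigma$ and under $\tilde\rho_\Theta$ with $\Theta\sim\pi$ have total variation distance $O_k\left(N\varepsilon^2/(\nu m^{1+k/2})\right)$.*

*Proof.* We check the hypotheses of Lemma 4.1. The pointwise bound is Lemma 5.3.

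Write an outcome as $x=(u\oplus\alpha\oplus z)\otimes y$, with $u\in H$, $\alpha\in A$ and $z\in Z$. Let $y_0=\mathbf e^\dagger y$, and let $y_L$ be the component of $y$ in $L$. Then
$$\langle\Theta,v_x\rangle=2s\operatorname{Re}\left[y_0\,(\sigma_H^{1/2}u\otimes y_L)^\dagger\Theta\alpha\right],\qquad p_0(x)\ge|y_0|^2\|\sigma_H^{1/2}u\|^2 .$$
Split $\Theta$ into blocks $\Theta_1,\dots,\Theta_h:A\to L$ along an orthonormal basis of $H$. By Cauchy–Schwarz,
$$\frac{\langle\Theta,v_x\rangle^2}{p_0(x)}\le4s^2\sum_{j\le h}|y_L^\dagger\Theta_j\alpha|^2,\qquad\frac{\|v_x\|^2}{p_0(x)}\le4s^2\|\alpha\|^2\|y_L\|^2 .$$

Compress the identity $\sum_xxx^\dagger=\mathbb 1$ to $A\otimes L$ and transpose the factor $A$. This gives
$$\sum_x(\bar\alpha\otimes y_L)(\bar\alpha\otimes y_L)^\dagger=\mathbb 1_{A\otimes L}.$$
Hence $\sum_x|y_L^\dagger\Theta_j\alpha|^2=\|\Theta_j\|_2^2$ and $\sum_x\|\alpha\|^2\|y_L\|^2=m\ell$. We may therefore take $a=4s^2$ and $b=4s^2m\ell$, so that $\sqrt{ab}=4C^2\varepsilon^2/(\nu m^{1+k/2})$. ∎

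Suppose that a random alternative is $\varepsilon$-far from $\sigma$ with probability $0.98$. Then a successful tester separates it from $\sigma$ by total variation distance at least $0.98\cdot\frac23-\frac13>0.3$. It remains to choose the parameters and to supply genuine states.

### 5.3 Instance I: A Product-Diagonal State

*Proof of Theorem 5.1(a) for $r\ge41$.* Take $k=2$, $h=1$, $m=\lfloor(r-1)/2\rfloor$ and $G=H\otimes L$. Then $\sigma$ is diagonal in a product basis. We have $\kappa=1$, $\nu=\lambda_1$ and $\beta=C^2\varepsilon/(m\lambda_r)$, which is at most $1/2$ in the stated range of $\varepsilon$.

Every vector in $H\otimes L$ is a product vector, so $\|X+X^\dagger\|=\|X\|_\vee\le\lambda_r/2$. The perturbation acts within the support of $\sigma$, so $\tilde\rho_\Theta$ is a state. Its distance from $\sigma$ is $2\|X\|_1$. Lemmas 5.2 and 5.4 give $N=\Omega(\lambda_1m^2/\varepsilon^2)$. ∎

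### 5.4 Instance II: Concealing the Leak

*Proof of Theorem 5.1(b) for $r\ge20(D_k+2)$.* Take $h=m=\lfloor r/(D_k+2)\rfloor$. Fix a matrix $\Gamma$ that satisfies the conclusion of Lemma 3.2 and also the standard bound $\|\Gamma\|^2=O_k(m^k)$. Let $G=(\ker\Gamma)^\perp$. Then $\dim G\le D_km$ and $\|P_Gx\|\ge\|\Gamma x\|/\|\Gamma\|$, so (4) holds with $\kappa=\Omega_k(1/\ell)$. Since $\nu\ge m/r=\Omega_k(1)$, we get $\beta^2=O_k(\varepsilon^2/\gamma)$. In particular $\beta\le1/2$ in the stated range.

Define
$$\rho_\Theta=\frac{\sigma+X+X^\dagger+Q}{1+\operatorname{Tr}Q}.$$
The numerator is $MM^\dagger$ for $M=\sigma^{1/2}+X\sigma^{-1/2}$, so $\rho_\Theta$ is a state. Summing Lemma 5.3 over a product basis gives $\operatorname{Tr}Q\le\beta^2$. The off-diagonal blocks between $A\otimes\mathbf e$ and $H\otimes L$ show that
$$\|\rho_\Theta-\sigma\|_1\ge2\|X\|_1/(1+\beta^2)\ge\|X\|_1 .$$

By Lemma 5.3, the probabilities of any outcome under $\rho_\Theta$ and under $\tilde\rho_\Theta$ have ratio in $[1-\beta^2,1+2\beta^2]$. Each measurement thus contributes at most $4\beta^4$ to the KL divergence, and the two transcript laws are within total variation distance $\sqrt{2N\beta^4}$. Together with Lemmas 5.2 and 5.4, this shows that a successful tester needs
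$$0.3\le O_k\left(\sqrt N\,\varepsilon^2/\gamma\right)+O_k\left(N\varepsilon^2/r^{1+k/2}\right).$$
This is the claimed bound. ∎

### 5.5 Corner Case: Bounded Rank

In the remaining cases $r=O_k(1)$, and we may assume $\varepsilon\le1/r$. It suffices to prove a bound of $\Omega_k(1/\varepsilon^2)$. Let party 1 hold all of $\sigma$, in dimension $r+1$. Rotate the top eigenvector toward the kernel by an angle $\phi$ with $2\lambda_1\sin\phi=\varepsilon$. The new state is $\varepsilon$-far from $\sigma$. The two states have purifications with overlap $1-\lambda_1(1-\cos\phi)\ge1-r\varepsilon^2/4$, so distinguishing them takes $\Omega(1/(r\varepsilon^2))$ copies. This completes the proof of Theorem 5.1.

## 6 Local Certification Algorithm

**Theorem 6.1.** *Let $0<\varepsilon\le1$ and $\delta=(\varepsilon/24k)^2$. Suppose that the $r$ largest eigenvalues of a $k$-party state $\sigma$ sum to at least $1-\delta$. Then $\sigma$ can be certified from*
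$$2^{O(k^3)}\cdot\min\left\{\frac{r^{1+k/2}}{\varepsilon^2},\ \frac{r^2}{\varepsilon^2}+\frac r{\varepsilon^4}\right\}$$
*copies, using LOCC measurements with $O(k)$ rounds that are chosen nonadaptively across copies.*

Throughout this section, $\Delta=\rho-\sigma$, and $P$ projects onto the top $r$ eigenvectors of $\sigma$.

### 6.1 Two Simple Subroutines

**Lemma 6.2.** *On $(\mathbb C^m)^{\otimes k}$, measurements in product bases distinguish $\rho=\sigma$ from $\|\Delta\|_2\ge\eta$ with $O_k(1+m^{k/2}/\eta^2)$ copies.*

*Proof.* Each party draws a Haar-random basis. Let $p$ and $q$ be the resulting outcome distributions of $\rho$ and $\sigma$, and let $Z=\|p-q\|^2$. Each joint basis vector is distributed as $u=g/\|g\|$, where $g=g_{[k]}$. The vector $u$ is independent of $\|g\|$, and $\mathbb E\|g\|^4=(m(m+1))^k$. So Fact 3.1(a) gives
$$\mathbb EZ\ge\frac{\|\Delta\|_2^2}{(m+1)^k},\qquad\mathbb E\|p\|^2,\ \mathbb E\|q\|^2\le\frac{2^k}{(m+1)^k}.$$
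Fact 3.1(b) and the inequality $\mathbb E\|g\|^8\ge(\mathbb E\|g\|^4)^2$ give $\mathbb E(u^\dagger\Delta u)^4\le81^k(\mathbb E(u^\dagger\Delta u)^2)^2$. By Cauchy–Schwarz, $\mathbb EZ^2\le81^k(\mathbb EZ)^2$.

By the Paley–Zygmund and Markov inequalities, with probability $\Omega_k(1)$ we have both $Z\ge\mathbb EZ/2$ and $\|p\|,\|q\|\le b:=C_km^{-k/2}$. A trial accepts if $\|q\|>b$. Otherwise it applies Lemma 3.3 to the indicator vectors of the outcomes, with squared distance $\eta^2/(2(m+1)^k)$. Their covariance has Hilbert–Schmidt norm at most $\|p\|$. Run $O_k(1)$ independent trials and reject if any of them does. ∎

**Lemma 6.3.** *For any operators $A,B$ on $\mathcal H$, local measurements distinguish $\rho=\sigma$ from $\|A\Delta B\|_2\ge\eta$ with $O_k(1+\|AA^\dagger\|_2\|B^\dagger B\|_2/\eta^2)$ copies.*

*Proof.* All parties make the Gaussian measurement, so the outcome $g$ has density $g^\dagger\rho g$. By Fact 3.1(a), the estimator $\hat\rho=w_{[k]}$ has mean $\rho$. For any $M$, Cauchy–Schwarz and Fact 3.1 give
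$$\mathbb E\left[(g^\dagger\rho g)\,|\operatorname{Tr}M^\dagger w_{[k]}|^2\right]\le2^{k/2}9^k\|M\|_2^2\le13^k\|M\|_2^2. \tag{5}$$
As a real vector, $\hat\rho$ therefore has covariance at most $13^k$ times the identity. The covariance of $A\hat\rho B$ then has Hilbert–Schmidt norm at most $\sqrt2\cdot13^k\|AA^\dagger\|_2\|B^\dagger B\|_2$. Apply Lemma 3.3. ∎

### 6.2 Testing for Leakage

In the $i$th *leakage test*, all parties except $i$ make the Gaussian measurement and announce $g=g_{[k]\setminus i}$. Party $i$ measures the projector $P_{i,g}$ onto the range of $(g^\dagger\otimes\mathbb 1)P$. This projector has rank at most $r$. The acceptance operator is
$$\Omega_i=\mathbb E\left[gg^\dagger\otimes P_{i,g}\right].$$
By construction $0\preceq\Omega_i\preceq\mathbb 1$ and $\Omega_iP=P$. Thus $\mathbb 1-\Omega_i\preceq\mathbb 1-P$, and $\sigma$ fails the test with probability at most $\delta$.

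**Lemma 6.4.** *Let $K_i=\mathbb EP_{i,g}$ and $K=K_1\otimes\dots\otimes K_k$. Then*
$$\Omega_1\Omega_2\cdots\Omega_k=K+R,\qquad\text{where}\quad\|R\|\le2\quad\text{and}\quad\|R\|_2\le2^{k^2}r^{(k-1)/2}.$$

*Proof.* The operator norm bound holds because $R$ is a difference of two contractions. By (2),
$$\Omega_i=\sum_{J\ni i}K_{i,J},\qquad K_{i,J}=\mathbb E\left[w_{J\setminus i}\otimes P_{i,g}\right].$$
Here $K_{i,J}$ acts on $\mathcal H_J$, and $K_{i,\{i\}}=K_i$. Bessel's inequality and Fact 3.1(a) give $\|K_{i,J}\|_2^2\le\mathbb E\|P_{i,g}\|_2^2\le r$. Expanding $w_{J\setminus i}$ writes $K_{i,J}$ as a signed sum of at most $2^k$ operators between $0$ and $\mathbb 1$. So $\|K_{i,J}\|\le2^k$.

If $A$ acts on $\mathcal H_J$ and $B$ acts on $\mathcal H_{J'}$, then on $\mathcal H_{J\cup J'}$ we have
$$\|AB\|_2^2=\operatorname{Tr}\left[(A^\dagger A)_{J\cap J'}(BB^\dagger)_{J\cap J'}\right]\le\|A\|_2^2\|B\|_2^2. \tag{6}$$

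The product $\Omega_1\cdots\Omega_k$ is a sum of $2^{k(k-1)}$ words $W=K_{1,J_1}\cdots K_{k,J_k}$. The word in which all sets are singletons is $K$. Consider any other word, and put $U_t=J_1\cup\dots\cup J_t\supseteq[t]$. There are two cases.

- Suppose that $U_t=U_{t-1}$ for some $t$. Then the $t$th factor acts on no new party, so it multiplies the Hilbert–Schmidt norm by at most its operator norm. Using (6) for all other factors gives $\|W\|_2\le2^kr^{(k-1)/2}$.
- Otherwise every step adds exactly one party, so $U_t=[t]$ for all $t$. Let $t$ be the first index with $J_t\ne\{t\}$, and pick $j\in J_t$ with $j<t$. The factors $K_1,\dots,K_{t-1}$ commute, so we may move $K_j$ next to $K_{t,J_t}$. Their product acts on $\mathcal H_{J_t}$ and has Hilbert–Schmidt norm at most $\sqrt r$. Only $k-1$ factors remain, and (6) gives $\|W\|_2\le r^{(k-1)/2}$.

Summing over the words proves the lemma. ∎

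### 6.3 Coherent Local Compression

**Definition 6.5.** A *merging step* is specified by a set $J\subseteq[k]$, a party $i\in J$, and a measurable family of contractions $C_g:\mathcal H_i\to\mathcal H_i'$ indexed by $g=g_{J\setminus i}$. It is the operator
$$F=\mathbb E\left[g^\dagger\otimes C_g\right].$$
After the step, party $i$ has the space $\mathcal H_i'$, the parties in $J\setminus i$ have one-dimensional spaces, and the other parties are unaffected. A *filter* is a composition of at most $2k$ merging steps.

Filters are contractions, since $\|Fv\|^2\le\mathbb E\|(g^\dagger\otimes\mathbb 1)v\|^2=\|v\|^2$ for each step. The case $J=\{i\}$ includes all local contractions. In general a filter is not a product operator. Nevertheless, LOCC can apply it to an off-diagonal block.

**Lemma 6.6.** *For any filters $F_0,F_1:\mathcal H\to(\mathbb C^r)^{\otimes k}$, there is an $O(k)$-round LOCC channel $\mathcal E$ with local output dimension $2r+1$ such that*
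$$\|\mathcal E(\rho)-\mathcal E(\sigma)\|_2\ge2^{-k}\|F_0\Delta F_1^\dagger\|_2\quad\text{for all }\rho .$$

*Proof.* Each party keeps a register of the form $\mathcal B_j^0\oplus\mathcal B_j^1\oplus\mathbb C$. Initially $\mathcal B^0_j=\mathcal B_j^1=\mathcal H_j$, and the party applies the isometry $v\mapsto(v\oplus v\oplus0)/\sqrt2$. We track the block $M$ of the joint density matrix with rows in $\bigotimes_j\mathcal B_j^0$ and columns in $\bigotimes_j\mathcal B_j^1$. Initially $M=2^{-k}\rho$.

To run a merging step $F$ on branch $0$, each $j\in J\setminus i$ applies the instrument with Kraus operators $g_j^\dagger\oplus\mathbb 1\oplus1$, taken with respect to Gaussian measure. It sends the outcome $g_j$ to party $i$. That party applies a channel with the Kraus operator $C_g\oplus\mathbb 1\oplus1$, completed by Kraus operators whose range is the last summand. The completing operators contribute nothing to $M$. Averaging over the outcomes therefore replaces $M$ by $FM$. Similarly, running a step on branch $1$ replaces $M$ by $MF^\dagger$.

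Run the steps of $F_0$ on branch $0$ and those of $F_1$ on branch $1$. The output $\mathcal E(\rho)$ then contains $2^{-k}F_0\rho F_1^\dagger$ as a block. ∎

We next show that filters can shrink every local dimension to $r$ at constant loss.

**Lemma 6.7.** *For every $\tau\succeq0$ of rank at most $r$, there is a filter $F:\mathcal H\to(\mathbb C^r)^{\otimes k}$ with $\operatorname{Tr}F\tau F^\dagger\ge4^{-k^3}\operatorname{Tr}\tau$.*

*Proof.* It suffices to find, for any given $i$, a merging step with $\mathcal H_i'=\mathbb C^r$ that keeps a $4^{-k^2}$ fraction of the trace. Such a step increases neither the rank of $\tau$ nor the dimension of any other party. We can then apply these steps for $i=1,\dots,k$, and finally embed each local space in $\mathbb C^r$. Assume $\tau\neq0$.

*Choosing the parties.* Write $\|\cdot\|_{(r)}$ for the sum of the $r$ largest eigenvalues, and let $\vartheta=4^{-k}$. Choose $J\ni i$ to maximize $\vartheta^{|J|}\|\tau_J\|_{(r)}$, and put $t=\|\tau_J\|_{(r)}$. Comparison with the set $[k]$ gives $t\ge\vartheta^{k-1}\operatorname{Tr}\tau$. Let $\omega$ be the normalized restriction of $\tau_J$ to its top $r$ eigenvectors, so that $t\omega\preceq\tau_J$. By maximality,
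$$\|\omega_{J'}\|_{(r)}\le\vartheta\qquad\text{whenever }i\in J'\subsetneq J. \tag{7}$$

*Decoupling.* Purify $\omega$ by a vector $\psi\in\mathcal H_J\otimes\mathcal R$, where $\dim\mathcal R=r$. For $g=g_{J\setminus i}$, let $\psi_g=(g^\dagger\otimes\mathbb 1)\psi\in\mathcal H_i\otimes\mathcal R$. Let $\Lambda$ and $\Lambda_g$ be the marginals of $\psi$ and $\psi_g$ on $\mathcal R$. By (2),
$$\Lambda_g-\Lambda=\sum_{\emptyset\ne I\subseteq J\setminus i}\Phi_I(\psi_{I\mathcal R}),\qquad\Phi_I(T)=\operatorname{Tr}_I\left[(w_I\otimes\mathbb 1)T\right],$$
where $\psi_{I\mathcal R}$ is the marginal of $\psi$ on $\mathcal H_I\otimes\mathcal R$.

This marginal has the same nonzero spectrum as $\omega_{J\setminus I}$. Split it as $T_1+T_2$, where $T_1$ carries the top $r$ eigenvalues. By (7), $\operatorname{Tr}T_1\le\vartheta$ and $\|T_2\|_2^2\le\|T_2\|\le\vartheta/r$.

Expanding $w_I$ writes $\Phi_I(T_1)$ as a signed sum of $2^{|I|}$ positive operators, each of expected trace $\operatorname{Tr}T_1$. For the other part, Fact 3.1(a) gives $\mathbb E\|\Phi_I(T_2)\|_2^2=\|T_2\|_2^2$. Since $\dim\mathcal R=r$, it follows that $\mathbb E\|\Phi_I(T_2)\|_1\le\sqrt\vartheta$. Summing over $I$,
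$$\mathbb E\|\Lambda_g-\Lambda\|_1\le3^{k-1}\vartheta+2^{k-1}\sqrt\vartheta\le1 .$$

*Decoding.* Fix a purification $\varphi\in\mathbb C^r\otimes\mathcal R$ of $\Lambda$. Uhlmann's theorem provides contractions $C_g:\mathcal H_i\to\mathbb C^r$ such that
$$\langle\varphi,(C_g\otimes\mathbb 1)\psi_g\rangle=\|\Lambda_g^{1/2}\Lambda^{1/2}\|_1\ge\tfrac12\left(\operatorname{Tr}\Lambda_g+1-\|\Lambda_g-\Lambda\|_1\right).$$
They are measurable in $g$, being given by a polar decomposition. The last step is the Powers–Størmer inequality. Since $\mathbb E\operatorname{Tr}\Lambda_g=1$, the step $F=\mathbb E[g^\dagger\otimes C_g]$ satisfies $\|(F\otimes\mathbb 1)\psi\|\ge1/2$. Therefore
$$\operatorname{Tr}F\tau F^\dagger\ge t\operatorname{Tr}F\omega F^\dagger\ge t/4\ge4^{-k^2}\operatorname{Tr}\tau,$$
as required. ∎

The tester does not know which part of the support of $\sigma$ it needs to keep. Duality lets it keep all parts on average.

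**Corollary 6.8.** *Let $\zeta=4^{-k^3}/2$. There is a finitely supported random pair $(B,F)$ with $\mathbb E[BF]=\zeta P$, where $F:\mathcal H\to(\mathbb C^r)^{\otimes k}$ is a filter and $B:(\mathbb C^r)^{\otimes k}\to\mathcal H$ is a contraction with $PB=B$.*

*Proof.* Let $\mathcal D$ be the convex hull of all such products $BF$. Given any operator $T$ on $\mathcal H$, write $TP=\tau V$, with $V$ unitary and $\tau\succeq0$ of rank at most $r$. For the filter $F$ that Lemma 6.7 assigns to $\tau$,
$$\sup_B\operatorname{Re}\operatorname{Tr}(BFT)=\|F\tau\|_1\ge\operatorname{Tr}F\tau F^\dagger\ge2\zeta\operatorname{Tr}\tau\ge2\zeta\operatorname{Re}\operatorname{Tr}(PT).$$
By the separation theorem, $2\zeta P\in\overline{\mathcal D}$. The set $\mathcal D$ is symmetric, convex and finite-dimensional, so $0$ lies in its relative interior. Hence $\zeta P\in\mathcal D$. ∎

### 6.4 Putting Everything Together

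*Proof of Theorem 6.1.* Suppose that $\|\Delta\|_1\ge\varepsilon$, and write $P^\perp=\mathbb 1-P$. Since $\operatorname{Tr}\Delta=0$,
$$\|P^\perp\Delta P^\perp\|_1\le\operatorname{Tr}P^\perp\rho+\operatorname{Tr}P^\perp\sigma\le\|\Delta P\|_1+2\delta .$$
The decomposition $\Delta=\Delta P+P\Delta P^\perp+P^\perp\Delta P^\perp$ now gives $\|\Delta\|_1\le3\|\Delta P\|_1+2\delta$. Therefore
$$\|\Delta P\|_1\ge\|\Delta\|_1/4. \tag{8}$$

We claim that at least one of three scenarios occurs.

1. $\operatorname{Tr}(\mathbb 1-\Omega_i)\rho\ge2\delta$ for some $i$.
2. $\|R\Delta P\|_1\ge\|\Delta\|_1/16$.
3. $\|K\Delta P\|_1\ge\|\Delta\|_1/16$.

Suppose that Scenario 1 fails. Then $\|(\mathbb 1-\Omega_i)\rho\|_1\le\|(\mathbb 1-\Omega_i)\rho^{1/2}\|_2\le\sqrt{2\delta}$ for every $i$. Likewise $\|(\mathbb 1-\Omega_i)\sigma\|_1\le\sqrt\delta$. From the identity
$$\mathbb 1-K-R=\sum_i\Omega_1\cdots\Omega_{i-1}(\mathbb 1-\Omega_i)$$
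we get $\|(\mathbb 1-K-R)\Delta\|_1\le3k\sqrt\delta=\varepsilon/8$. With (8), this forces Scenario 2 or 3.

The algorithm runs one test for each scenario and rejects if any of them does. Each test accepts $\rho=\sigma$ with high probability.

**Scenario 1.** Repeat each leakage test $O_k(1/\delta)$ times. By a Chernoff bound, this distinguishes a failure probability of at most $\delta$ from one of at least $2\delta$.

**Scenario 2.** The matrix $R\Delta P$ has rank at most $r$, so $\|R\Delta P\|_2\ge\varepsilon/(16\sqrt r)$. Lemma 6.4 gives $\|RR^\dagger\|_2\|P\|_2=O_k(r^{k/2})$. The test of Lemma 6.3 therefore uses $O_k(r^{1+k/2}/\varepsilon^2)$ copies.

**Scenario 3.** Using shared randomness, draw $(B,F)$ from Corollary 6.8. Independently draw $\Pi=\bigotimes_iP_{i,g^{(i)}}$, where the $g^{(i)}$ are independent Gaussian product vectors, so that $\mathbb E\Pi=K$. Let $Z=\|\Pi\Delta F^\dagger B^\dagger\|_1$. Then $Z\le\|\Delta\|_1$ always, while by convexity
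$$\mathbb EZ\ge\zeta\|K\Delta P\|_1\ge\zeta\|\Delta\|_1/16 .$$
So $Z\ge\zeta\varepsilon/32$ with probability at least $\zeta/32$. Since $B$ has rank at most $r$, on this event
$$\|\Pi\Delta F^\dagger\|_2\ge\frac{\zeta\varepsilon}{32\sqrt r}.$$

Embedding the range of each factor of $\Pi$ in $\mathbb C^r$ turns $\Pi$ into a filter $F_0$. Let $\mathcal E$ be the channel of Lemma 6.6 for $F_0$ and $F$. On the event above, $\|\mathcal E(\rho)-\mathcal E(\sigma)\|_2=\Omega_k(\varepsilon/\sqrt r)$. Apply $\mathcal E$ to each copy and run the test of Lemma 6.2 against $\mathcal E(\sigma)$, with $m=2r+1$. This uses $O_k(r^{1+k/2}/\varepsilon^2)$ copies. Repeat for $O(1/\zeta)$ independent draws, and reject if any run rejects.

This proves the first bound in the theorem.

For the second bound, estimate $\operatorname{Tr}P\rho$ to within $\delta/3$ by averaging $\operatorname{Tr}P\hat\rho$. By (5) this takes $O_k(r/\varepsilon^4)$ copies, and it detects the case $\operatorname{Tr}P^\perp\rho\ge2\delta$. In the remaining case $\|P^\perp\Delta\|_1\le3\sqrt\delta\le\varepsilon/8$, as above. Then (8) gives $\|P\Delta P\|_2\ge\varepsilon/(8\sqrt r)$, which Lemma 6.3 detects with $O_k(r^2/\varepsilon^2)$ copies.

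All constants in the proof are polynomial in $1/\zeta$ and $2^{k^2}$, so they are $2^{O(k^3)}$. ∎

**Remark 6.9.** If $\sigma$ is diagonal in a product basis, the parties can measure $\{P,P^\perp\}$ directly. The term $r/\varepsilon^4$ then improves to $1/\varepsilon^2$. By Theorem 5.1(a), the worst case over such states is therefore $\Theta_k(r^2/\varepsilon^2)$ for every $k\ge2$. Exponents larger than two require a target that is not diagonal in any product basis.
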